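# What a Ternary Optimizer State Is Worth: Tight Noise Floors for Element-Wise, Weight-Oblivious Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic ternary momentum trains integer weights with three optimizer states per weight, but its guarantees assume exact gradient signs. We determine what this memory can achieve when the ternary gradients are unbiased but noisy. We consider all element-wise optimizers that keep $K$ states per weight and do not read the weights, with arbitrary schedules and randomization. Let $G$ be the gradient scale and let $L_1,\dots,L_d\le G$ be the element-wise smoothness constants. For fixed $K$ and large $T$, the optimal excess loss after $T$ steps on convex objectives with ternary weights is $\Theta(\sum_i(L_i+G/\log^{K-1}T))$. On non-convex objectives with unbounded integer weights, the optimal $\ell_1$ gradient norm is $\Theta(\sum_i(L_i+\sqrt{L_iG/\log^{K-1}T}))$, once $T$ exceeds a polynomial in the problem parameters. Ternary momentum obeys the lower bounds for $K=1$ under every schedule. The best use of its three states therefore lowers the noise term of the loss by a factor of order $\log^2T$ relative to stateless training, and no optimizer in this class does better.

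## 1 Introduction

Storing weights as small integers saves little training memory if every weight keeps a floating-point optimizer state. Anonymous (n.d.) proposes *stochastic ternary momentum*, in which gradients, momentum and updates all lie in $\{-1,0,1\}$. With exact gradient signs, that method reaches an error of order $\|\boldsymbol L\|_1$, up to logarithms and factors that depend on the momentum coefficient. The integer grid makes an error of this order unavoidable.

A main purpose of momentum, however, is to average out gradient noise. The simulations in Appendix D of that paper deteriorate at small batch sizes, a regime its theory does not cover. Is this a weakness of the particular rule, or the price of having three states?

We answer this for optimizers with the same structure as ternary momentum. Each coordinate holds one of $K$ states, sees its own entry of an unbiased ternary gradient, and emits an integer step without reading its weight. The main obstacle to a lower bound is that the weight is also a memory. It accumulates the steps, may take unboundedly many values, and affects all later gradients.

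Our contributions are as follows.

**Lower Bounds for Every Schedule.** In this class, $K$ states reduce the effective noise scale $G$ by a factor of at most $O(\log T)^{K-1}$. The exponent is the same for ternary weights and for unbounded integer weights.

**A Matching Optimizer.** For each fixed $K$, we attain this factor with $K$ states and ternary steps. The guarantees do not require a separable objective.

**Ternary Momentum Has the Stateless Floor.** No momentum or learning-rate schedule gives ternary momentum more than a constant-factor worst-case advantage over the best stateless rule.

**The Memory Needed to Remove the Noise.** Let $L_i=L$ and $\kappa=G/L$. Within the class, three states need $\exp(\Theta(\sqrt\kappa))$ steps to reach error $O(\|\boldsymbol L\|_1)$. To reach it in polynomially many steps, $(1+o(1))\log_2\ln\kappa$ bits per weight are necessary and sufficient.

| Optimizer | Excess loss (convex, ternary weights) | Gradient norm (non-convex, integer weights) |
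|---|---|---|
| Ternary momentum, any schedule | $\Omega(G)$ | $\Omega(\sqrt{LG})$ |
| Best stateless rule | $\Theta(G)$ | $\Theta(\sqrt{LG})$ |
| Best three-state rule | $\Theta(L+G/\log^2T)$ | $\Theta(L+\sqrt{LG}/\log T)$ |
| Best $K$-state rule, $K$ fixed | $\Theta(L+G/\log^{K-1}T)$ | $\Theta(L+\sqrt{LG/\log^{K-1}T})$ |

Table 1: Worst-case error per coordinate in the model of Section 3, for $L_i=L\le G$ and large $T$.

## 2 Related Work

**Quantized Training.** Li et al. (2017) analyze the error floor of stochastic rounding. Yang et al. (2019, Theorem 3) show that low-precision SGD on a noisy quadratic has a floor for every constant step size, of the order in our stateless row. Nikdan et al. (2026) compensate for rounding errors through the momentum buffer. Xu et al. (2026) prove feasible-gradient bounds and tight grid floors for a family of rules acting directly on quantized weights. These works analyze particular update rules. Kim (2026) proves lower bounds in terms of bits per gradient. Our bounds concern the bits retained between steps.

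**Inference with Finite Memory.** Time-invariant finite-state tests have an error floor (Hellman & Cover, 1970), which a clock can remove (Cover, 1969; Koplowitz, 1975). The closest work to ours is on the *coin problem*. A read-once branching program of width $w$ and length $T$ cannot detect a bias below $1/O(\log T)^{w-2}$ (Steinberger, 2013, sharpening Brody & Verbin, 2010). Cohen et al. (2014) extend this to adaptively chosen biases.

Applying the coin theorem to an optimizer requires counting the weight as part of the width. This covers rules that read their weights. However, it gives exponent $7$ for ternary weights and ternary states, and no useful bound for unbounded weights. For our class we obtain the sharp exponent $2$ in both cases.

**Amplification.** Our algorithm uses the known alternating AND/OR amplifier (Valiant, 1984; Brody & Verbin, 2010). Braverman et al. (2021) determine when logarithmic width suffices in the coin problem. Our addition is to turn the amplifier into a descent method for coupled coordinates without spending another state.

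## 3 Background and Problem Setup

**Quantized Setting.** The weights lie in $\Theta=\{-1,0,1\}^d$ or $\Theta=\mathbb Z^d$ and start at $\theta_0=0$. The map $\mathrm{clamp}$ is the coordinate-wise projection of an integer vector onto $\Theta$. As in Bernstein et al. (2018), the loss is *element-wise $\boldsymbol L$-smooth*:
$$|\mathcal L(y)-\mathcal L(x)-\nabla\mathcal L(x)\cdot(y-x)|\le\tfrac12\textstyle\sum_iL_i(y_i-x_i)^2\qquad(x,y\in\mathbb R^d).$$

**Noisy Ternary Gradients.** An oracle call at $\theta\in\Theta$ returns a fresh sample $g\in\{-1,0,1\}^d$, whose law depends only on $\theta$, with
$$\mathbb E[g]=\nabla\mathcal L(\theta)/G .$$
This is the unbiased ternarization of Wen et al. (2017) with a fixed scale. It implies $\|\nabla\mathcal L\|_\infty\le G$ on $\Theta$. We assume $0<L_i\le G$ and put $\kappa=G/\min_iL_i$. An *instance* is a loss together with such an oracle.

An instance is *simple* if its loss is separable and convex and the entries of $g$ are independent and $\pm1$-valued. Then $g_i$ is distributed as the sign of $\partial_i\mathcal L(\theta)$ plus uniform noise on $[-G,G]$. All our lower bounds use simple instances, so they also apply to signs of noisy gradients.

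**Definition 1 ($K$-state optimizer).** *A random seed, independent of the instance and the oracle noise, determines initial states $m_0\in[K]^d$, an output time $\tau\in\{0,\dots,T\}$, and maps $\Phi_{t,i}:[K]\times\{-1,0,1\}\to[K]\times\mathbb Z$. At step $t$, the optimizer obtains $g_t$ at $\theta_{t-1}$ and sets*
$$(m_{t,i},u_{t,i})=\Phi_{t,i}(m_{t-1,i},g_{t,i}),\qquad\theta_t=\mathrm{clamp}(\theta_{t-1}+u_t).$$
*Its output is $\theta_\tau$.*

The maps may depend on $T$, $G$ and $\boldsymbol L$. The clock, hyperparameters and randomness are not counted as state. The choice of $\tau$ covers both last-iterate and time-averaged error. The case $K=1$ is stateless.

**Ternary Momentum.** We allow the method of Anonymous (n.d.) arbitrary prescribed schedules $\beta_t,\eta_t\in[0,1]$. Each coordinate starts with momentum $0$. At step $t$ it keeps its momentum with probability $\beta_t$ and otherwise replaces it by $g_{t,i}$. With probability $\eta_t$, it then subtracts the momentum from the weight and clamps. This is a $3$-state optimizer whose seed contains the Bernoulli masks.

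## 4 Optimization with Nested Tests

Our method uses its states to recognize a rare event whose probability is very sensitive to the gradient. It moves only when this event occurs.

**Nested Tests.** Let $T\ge256^K$ and $k=\lfloor\log_2T/(4K)\rfloor\ge2$. A test reads a fixed number of signs and may *fire* on the last one.

- $\mathrm{Test}_1$ reads one sign and fires if it is $+1$.
- $\mathrm{Test}_{j+1}$ runs $\mathrm{Test}_j$ on $N_j$ consecutive blocks of negated inputs, and fires if none of these runs fires.

On independent signs of mean $b$, the firing probabilities are
$$a_1(b)=\frac{1+b}2,\qquad a_{j+1}(b)=(1-a_j(-b))^{N_j}.\tag{1}$$
We take $N_j$ to be the least integer for which $a_{j+1}(0)\le2^{-k}$.

Given the clock, $\mathrm{Test}_1$ needs one state. Each further level adds one state, which records that an inner run has fired and is held until that level ends. Hence $\mathrm{Test}_K$ needs $K$ states. For example, $\mathrm{Test}_3$ checks that every block contains a $+1$. Its states mean "none yet in this block", "one seen in this block" and "an earlier block had none".

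Define
$$N=\prod_{j<K}N_j,\qquad\alpha=a_K(0),\qquad s=\frac{a_K'(0)}{\alpha},\qquad\gamma_i=\max\{L_i,G/s\},\qquad\rho_i=\frac G{s\gamma_i}\le1 .$$

> **Algorithm 1** Nested-Test Descent
>
> **Input:** $K,T,G,\boldsymbol L$ and move probabilities $\eta_1,\dots,\eta_d$.
>
> **For** each of $\lfloor T/N\rfloor$ phases:
> 1. Draw one uniform sign $\xi$, shared by all coordinates.
> 2. Call the oracle $N$ times at the current $\theta$. After each answer $g$, coordinate $i$ draws a sign of mean $\rho_i\xi g_i$ and feeds it to its own $\mathrm{Test}_K$.
> 3. If the test of coordinate $i$ fires, then with probability $\eta_i$ subtract $\xi$ from $\theta_i$ and clamp.
>
> **Return** the weights at the start of a uniformly random phase.

The factor $\rho_i$ stops a coordinate from firing much more often than usual when its gradient is below the grid scale $L_i$.

## 5 Theoretical Analysis

Throughout, $c>0$ is an absolute constant, and
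$$\Lambda=\big(128\ln(1+T)\big)^{K-1},\qquad\lambda=\Big(\frac{\ln T}{8K}\Big)^{K-1}.$$
For fixed $K$, both have order $\log^{K-1}T$. All proofs are in Appendix A.

### 5.1 Convex Objectives with Ternary Weights

**Theorem 1.** *Let $\Theta=\{-1,0,1\}^d$, and write $\mathcal L^\star=\min_{[-1,1]^d}\mathcal L$.*

*(a) For every $T\ge2$ and every $K$-state optimizer, there is a simple instance with*
$$\mathbb E[\mathcal L(\theta_\tau)]-\mathcal L^\star\ge c\,(\|\boldsymbol L\|_1+dG/\Lambda).$$

*(b) For $T\ge256^K$ and every convex instance, Algorithm 1 with $\eta_i=1$ satisfies*
$$\mathbb E[\mathcal L(\theta_\tau)]-\mathcal L^\star\le4\|\boldsymbol L\|_1+12\,dG/\lambda .$$

The term $dG/\Lambda$ is already forced by linear losses, so it persists when the comparator is the best ternary vector.

The lower bound rests on a variation inequality. A bounded process with $K$ possible values at each time has expected path length at most $\Lambda$ times its total absolute drift, plus $O(\Lambda)$. Allowing drift lets us absorb both the gradient signal and the effect of clamping.

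### 5.2 Non-Convex Objectives with Integer Weights

**Theorem 2.** *Let $\Theta=\mathbb Z^d$, and write $\Delta=\mathcal L(0)-\inf\mathcal L$.*

*(a) For every $T\ge2$ and every $K$-state optimizer, there is a simple instance with $\Delta\le dG$ and*
$$\mathbb E\|\nabla\mathcal L(\theta_\tau)\|_1\ge c\sum_i\Big(L_i+\sqrt{L_iG/\Lambda}\Big).$$

*(b) Let $T\ge256^K$, $R_i=\sqrt{\gamma_i/L_i}$ and $\eta_i=R_i/\max_jR_j$. On every instance with $\Delta<\infty$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla\mathcal L(\theta_\tau)\|_1\le5\sum_i\Big(L_i+\sqrt{L_iG/\lambda}\Big)+8\Delta\sqrt{\kappa/T}.$$

Fix $K$ and any $\Delta_0\ge dG$. On instances with $\Delta\le\Delta_0$, the two bounds match up to constants once $T\ge\max\{256^K,\kappa\Delta_0^2/\|\boldsymbol L\|_1^2\}$.

The proof of (a) follows one Fourier coefficient of the final weight. The current weight only rotates this coefficient, so up to rotations it has $K$ possible values at each time. This is why the unbounded weight does not increase the exponent.

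### 5.3 Consequences for Ternary Momentum and Memory

**Corollary 1.** *For ternary momentum with any schedules $\beta_t,\eta_t$, Theorems 1(a) and 2(a) hold with $\Lambda=1$.*

The conditional mean of ternary momentum follows the usual momentum recursion. Its realized value, however, is a single old gradient sample, and repeating that sample does not reduce its noise.

**Corollary 2.** *Let $L_i=L$ and $\kappa\to\infty$. Say that an optimizer as in Definition 1 succeeds if its error is at most $20\|\boldsymbol L\|_1$ on all convex instances in the setting of Theorem 1.*

*(a) For fixed $K\ge2$, the least horizon allowing success is $\exp(\Theta(\kappa^{1/(K-1)}))$.*

*(b) For fixed $p\ge22$, the least value of $\log_2K$ allowing success within $\kappa^p$ steps is $(1+o(1))\log_2\ln\kappa$.*

*The same holds in the setting of Theorem 2, over instances with $\Delta\le dG$.*

## 6 Conclusion, Future Work and Limitations

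Among element-wise optimizers that do not read their weights, a ternary state reduces the effective noise scale by a factor of order $\log^2T$ when used optimally. Ternary momentum obtains at most a constant factor.

These are worst-case results and do not contradict the empirical gains reported for ternary momentum. Algorithm 1 is meant to establish tightness. Its gain is asymptotic, it needs $G$ and $\boldsymbol L$, and we have not tested it empirically.

Our lower bounds exclude rules that read the weight, such as weight decay. They also exclude rules that exchange gradient information between coordinates, such as data-dependent block scales or the top-$k$ selection of Kim & Yun (2026). Extending the bounds to such rules, and closing the gap between $\lambda$ and $\Lambda$ for growing $K$, are not addressed here.

## References

Anonymous. Ternary momentum for quantized training. Manuscript under double-blind review, n.d.

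M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26, 2005.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. Pseudorandom generators for regular branching programs. *FOCS*, 2010.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

G. Cohen, A. Ganor, and R. Raz. Two sides of the coin problem. *ECCC* TR14-023, 2014.

T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40, 1969.

M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

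S. Kim and S. Yun. Discrete weight updates for extreme low-bit training without master weights. arXiv:2612.18371, 2026.

J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory*, 21, 1975.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

W. Wen, C. Xu, F. Yan, C. Wu, Y. Wang, Y. Chen, and H. Li. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

S.-A. Xu, H. Li, J. Ma, and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

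G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, and C. De Sa. SWALP: Stochastic weight averaging in low-precision training. *ICML*, 2019.

## A Proofs of Section 5

We use three lemmas, proved in Appendices A.4–A.6. For a process $X_0,\dots,X_T$ adapted to a filtration $(\mathcal F_t)$ on a finite probability space, define its variation and total drift by
$$V(X)=\sum_t\mathbb E|X_t-X_{t-1}|,\qquad D(X)=\sum_t\mathbb E\big|\mathbb E[X_t-X_{t-1}\mid\mathcal F_{t-1}]\big| .$$
Shorter processes are held constant up to time $T\ge2$.

**Lemma 1.** *If $X_t\in[-1,1]$ takes at most $K$ values for each $t$, then $V(X)\le\Lambda(D(X)+4)$.*

**Lemma 2.** *Let $n\ge1$ be an integer. If $W$ is complex-valued, $|W_t|\le1$, and the power $W_t^n$ takes at most $K$ values for each $t$, then $V(W)\le41n\Lambda(1+D(W))$.*

**Lemma 3.** *In Section 4, $N/\alpha\le\sqrt T$ and $s\ge\max\{1,\lambda\}$. Moreover, for $b\in[0,1]$,*
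$$\alpha\le a_K(b)\le\alpha e^{sb},\qquad a_K(-b)\le\alpha e^{-sb}.$$

Lemma 1 is an analogue, with drift, of the coin theorems of Steinberger (2013) and Cohen et al. (2014). The quantity $V$ is a probability-weighted version of the program weight of Braverman et al. (2010). Our proof does not rely on these results.

**Conventions for the lower bounds.** On a simple instance each coordinate evolves on its own, and both error measures add over coordinates. It therefore suffices to treat $d=1$, with loss $f$ and smoothness $L$. Once the seed is fixed, $\tau$ is deterministic, and $(\theta_t,m_t)$ is a function of the signs $g_1,\dots,g_t$ that does not depend on $f$. We use the filtration generated by these signs.

Let $f_{z,r}$ be the convex, $L$-smooth Huber function defined by $f_{z,r}(z)=0$ and
$$f'_{z,r}(y)=L\max\{-r,\min\{r,y-z\}\}.$$
At every integer $y$,
$$f_{1/2,1/2}(y)\ge L/8,\qquad|f'_{1/2,1/2}(y)|=L/2.\tag{2}$$

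**One phase of Algorithm 1.** Condition on the weights $\theta$ at the start of a phase. Put $z_i=|\partial_i\mathcal L(\theta)|$ and $a_i^\pm=a_K(\pm\rho_iz_i/G)$. Lemma 3 gives
$$\alpha\le a_i^+\le\alpha e^{z_i/\gamma_i},\qquad a_i^-\le\alpha e^{-z_i/\gamma_i}.\tag{3}$$
Coordinate $i$ attempts a downhill unit step with probability $\eta_ia_i^+/2$ and an uphill one with probability $\eta_ia_i^-/2$. If $z_i=0$, call either direction downhill. Let $I_i^+$ and $I_i^-$ indicate that the respective steps stay in the domain. By smoothness, the weights $\theta'$ after the phase satisfy
$$\mathbb E[\mathcal L(\theta')]-\mathcal L(\theta)\le-\sum_i\frac{\eta_i}2\Big[I_i^+a_i^+\big(z_i-\tfrac{L_i}2\big)-I_i^-a_i^-\big(z_i+\tfrac{L_i}2\big)\Big].\tag{4}$$
This needs no independence between coordinates. By Lemma 3, the number of phases $J=\lfloor T/N\rfloor$ satisfies $\alpha J\ge\sqrt T/2$.

### A.1 Proof of Theorem 1

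**Part (a).** Let $\varepsilon=1/(2560\Lambda)$ and $f(y)=\sigma\varepsilon Gy$ with $\sigma\in\{\pm1\}$. The signs $g_t$ are independent with mean $\sigma\varepsilon$. Fix the seed.

**Step (i): the value profile.** Let $h_t(y,m)$ be the mean of $(1+\theta_\tau)/2$ when the optimizer has weight $y$ and state $m$ at time $t$, and all later signs are fair. The steps do not depend on the weight and clamping is monotone. Hence $h_t(\cdot,m)$ is nondecreasing, with values in $[0,1]$. Put
$$H_t(y)=h_t(y,m_t),\qquad\widehat H_t(y)=H_t(\mathrm{clamp}(y+u_t)).$$
The average of $\widehat H_t(y)$ over $g_t=\pm1$ is $H_{t-1}(y)$. Thus
$$\widehat H_t(y)=H_{t-1}(y)+g_tc_t(y),$$
where $c_t$ is $\mathcal F_{t-1}$-measurable. Let $M=\sum_{t\le\tau}\mathbb E\max_y|c_t(y)|$, with expectations under the biased signs. The increments of $H_t(\theta_t)$ are $g_tc_t(\theta_{t-1})$, so
$$\big|\mathbb E[(1+\theta_\tau)/2]-H_0(0)\big|\le\varepsilon M.\tag{5}$$

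**Step (ii): the effect of clamping.** Define
$$\omega_t=[H_t(1)-\widehat H_t(1)]+[\widehat H_t(-1)-H_t(-1)],\qquad S(H)=H(1)-2H(0)+H(-1).$$
Both brackets in $\omega_t$ are nonnegative. We claim that
$$|S(\widehat H_t)-(-1)^{u_t}S(H_t)|\le\omega_t.\tag{6}$$
Let $(p,q)$ be the two successive increments of $H_t(\cdot)$, so that $p,q\ge0$ and $S(H_t)=q-p$. For $u_t=0$, $u_t=1$, $u_t=-1$ and $|u_t|\ge2$, the increments of $\widehat H_t(\cdot)$ are $(p,q)$, $(q,0)$, $(0,p)$ and $(0,0)$. The corresponding values of $\omega_t$ are $0$, $p$, $q$ and $p+q$. This verifies (6) in each case.

**Step (iii): three processes with few values.** Let
$$P_t=H_t(-1),\qquad Q_t=H_t(1),\qquad W_t=(-1)^{u_1+\dots+u_t}S(H_t).$$
All three lie in $[-1,1]$, and $P_t,Q_t,W_t^2$ are functions of $m_t$. Up to errors of at most $\omega_t$ each, the increments of $P,Q,W$ are
$$g_tc_t(-1),\qquad g_tc_t(1),\qquad(-1)^{u_1+\dots+u_{t-1}}g_tS(c_t).$$
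The increment of $Q_t-P_t\in[0,1]$ is exactly $g_t(c_t(1)-c_t(-1))+\omega_t$. Summing expectations gives $\sum_t\mathbb E\omega_t\le1+2\varepsilon M$.

Write $\mathcal E=1+\varepsilon M$. It follows that $D(P),D(Q)\le3\mathcal E$. Since $|S(c_t)|\le4\max_y|c_t(y)|$, we also have $1+D(W)\le6\mathcal E$. Lemma 1, and Lemma 2 with $n=2$, give
$$V(P),V(Q)\le7\Lambda\mathcal E,\qquad V(W)\le492\Lambda\mathcal E .$$
Because $\max_y|c_t(y)|\le|c_t(-1)|+|c_t(1)|+|S(c_t)|$,
$$M\le V(P)+V(Q)+V(W)+3\sum_t\mathbb E\omega_t\le512\Lambda(1+\varepsilon M).$$
By the choice of $\varepsilon$, this implies $\varepsilon M\le1/4$.

**Step (iv): conclusion.** The number $H_0(0)$ does not depend on $\sigma$. By (5), the average over $\sigma$ of $\mathbb E[1+\sigma\theta_\tau]$ is at least $1/2$. This remains true after averaging over the seed. So some $\sigma$ gives excess loss $\varepsilon G\,\mathbb E[1+\sigma\theta_\tau]\ge G/(5120\Lambda)$. By (2), the loss $f_{1/2,1/2}$ gives excess loss at least $L/8$. Choosing the harder of the two proves (a).

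**Part (b).** By (3), $ze^{-z/\gamma}\le\gamma/e$ and $L_i\le\gamma_i$, we have $a_i^-(z_i+L_i/2)\le\alpha\gamma_i$. We also have $a_i^+(z_i-L_i/2)\ge\alpha(z_i-L_i)$. For $z_i\ge L_i/2$ this follows from $a_i^+\ge\alpha$, and otherwise from $\alpha\le a_i^+\le\alpha e^{1/2}$. Hence (4) yields
$$\mathbb E[\mathcal L(\theta')]-\mathcal L(\theta)\le-\frac\alpha2\sum_i(I_i^+z_i-2\gamma_i).$$
Let $\theta^\star$ minimize $\mathcal L$ on the cube. A coordinate with $I_i^+=0$ contributes a nonpositive term to $\nabla\mathcal L(\theta)\cdot(\theta-\theta^\star)$. Convexity therefore gives $\mathcal L(\theta)-\mathcal L^\star\le2\sum_iI_i^+z_i$. It also gives $\mathcal L(0)-\mathcal L^\star\le dG$. Telescoping over the phases,
$$\mathbb E[\mathcal L(\theta_\tau)]-\mathcal L^\star\le4\sum_i\gamma_i+\frac{4dG}{\alpha J}\le4\|\boldsymbol L\|_1+\frac{4dG}\lambda+\frac{8dG}{\sqrt T}.$$
Finally, $x\le e^x$ gives $\lambda\le T^{1/8}\le\sqrt T$. ∎

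### A.2 Proof of Theorem 2

**Part (a).** Let $\nu=\sqrt{G/(123\Lambda L)}$. If $\nu<2$, then $\sqrt{LG/\Lambda}<23L$, and (2) proves the claim with initial gap $L/8\le G$.

Otherwise let $n=\lfloor\nu\rfloor\ge2$, and consider $f_{z,n}$ for $z\in\{0,\dots,n-1\}$. Each has initial gap at most $Ln^2/2\le G$. Under each,
$$|\mathbb E[g_t\mid\mathcal F_{t-1}]|\le\varepsilon:=\frac{Ln}G\le\frac1{123n\Lambda}.$$

Fix the seed. Let $W_t$ be the mean of $e^{2\pi\mathrm i\theta_\tau/n}$ given $g_1,\dots,g_t$, computed as if all later signs were fair. The future steps depend only on $m_t$ and the future signs, so
$$W_t=e^{2\pi\mathrm i\theta_t/n}\chi_t(m_t)$$
for a deterministic function $\chi_t$. Thus $W_t^n$ takes at most $K$ values.

Since $W_{t-1}$ is the average of the two possible values of $W_t$, we have $W_t-W_{t-1}=g_tc_t$ with $c_t$ measurable with respect to $\mathcal F_{t-1}$. Under the true law of the signs, this and Lemma 2 give
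$$D(W)\le\varepsilon V(W)\le41\varepsilon n\Lambda(1+D(W))\le\tfrac13(1+D(W)).$$
Hence $D(W)\le1/2$. Writing $\mathbb E_z$ for expectation under $f_{z,n}$, we obtain $|\mathbb E_ze^{2\pi\mathrm i\theta_\tau/n}-W_0|\le1/2$.

The number $W_0$ does not depend on $z$, and $\sum_ze^{-2\pi\mathrm iz/n}=0$. Therefore
$$\frac1n\sum_z\mathbb E_z\cos\frac{2\pi(\theta_\tau-z)}n\le\frac12 .$$
Average over the seed and use $1-\cos(2\pi x)\le2\pi\min\{1,|x|\}$. Some $z$ then satisfies
$$\mathbb E_z|f'_{z,n}(\theta_\tau)|=Ln\,\mathbb E_z\min\Big\{1,\frac{|\theta_\tau-z|}n\Big\}\ge\frac{Ln}{4\pi}.$$
Since $n\ge\max\{2,\nu/2\}$ and $L\nu=\sqrt{LG/(123\Lambda)}$, this proves (a).

**Part (b).** Now $I_i^\pm=1$. Let $\Gamma_i$ be the bracket in (4), and let $\psi_i=z_i\min\{1,z_i/\gamma_i\}$.

If $z_i\ge L_i/2$, then (3) gives $\Gamma_i\ge\alpha[z_i(1-e^{-z_i/\gamma_i})-L_i]$. If $z_i<L_i/2$, then $a_i^++a_i^-\le3\alpha$, so
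$$\Gamma_i=z_i(a_i^+-a_i^-)-\tfrac{L_i}2(a_i^++a_i^-)\ge\alpha[z_i(1-e^{-z_i/\gamma_i})-2L_i].$$
In both cases $\Gamma_i\ge\alpha(\psi_i/2-2L_i)$.

Next, $R_i\psi_i\ge z_i-\sqrt{L_i\gamma_i}$. This is trivial for $z_i\le\sqrt{L_i\gamma_i}$, and otherwise $\min\{1,z_i/\gamma_i\}\ge1/R_i$. Let $R=\max_iR_i$. Using $R_iL_i=\sqrt{L_i\gamma_i}$, inequality (4) becomes
$$\mathbb E[\mathcal L(\theta')]-\mathcal L(\theta)\le-\frac\alpha{4R}\Big(\|\nabla\mathcal L(\theta)\|_1-5\sum_i\sqrt{L_i\gamma_i}\Big).$$
Telescoping gives
$$\mathbb E\|\nabla\mathcal L(\theta_\tau)\|_1\le5\sum_i\sqrt{L_i\gamma_i}+\frac{4R\Delta}{\alpha J}.$$
Since $s\ge\max\{1,\lambda\}$, we have $R\le\sqrt\kappa$ and $\sqrt{L_i\gamma_i}\le L_i+\sqrt{L_iG/\lambda}$. ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Fix the masks, the output time $\tau$ and a coordinate. Let $t_1<\dots<t_r\le\tau$ be the times at which its momentum is replaced, and put $t_{r+1}=\tau+1$. Let $n_j$ count the active weight masks at times $t_j,\dots,t_{j+1}-1$.

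The weight does not move before $t_1$. In the $j$th interval it takes $n_j$ clamped steps of $-g_{t_j}$. These have the same effect as one clamped step of $-n_jg_{t_j}$.

Consider the optimizer that takes this single step at time $t_j$ and otherwise stands still. It has one state, because $t_j$ and $n_j$ are determined by the seed. On a simple instance, the law of a gradient entry depends only on the corresponding weight. By induction on $j$, the two runs can be coupled to agree at every time $t_j-1$, including time $\tau$. Now apply Theorems 1(a) and 2(a) with $K=1$. ∎

**Corollary 2.** By the lower bounds, success requires $\Lambda\ge c'\kappa$ for an absolute constant $c'>0$. For fixed $K\ge2$, this forces $\ln T=\Omega(\kappa^{1/(K-1)})$. For $T\le\kappa^p$, it forces $K\ge(1-o(1))\ln\kappa/\ln\ln\kappa$.

Conversely, take $T=\lceil\exp(8K\kappa^{1/(K-1)})\rceil$. Then $T\ge256^K$ and $\kappa\le\lambda\le T^{1/8}$. The two upper bounds are at most $16\|\boldsymbol L\|_1$ and $18\|\boldsymbol L\|_1$. For $K=\lceil\ln\kappa\rceil+1$, this horizon is $O(\kappa^{8e})$, and $8e<22$. ∎

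### A.4 Proof of Lemma 1

We prove a statement about flows that need not conserve mass.

A *flow of width $K$* consists of disjoint layers $A_0,\dots,A_T$, each with at most $K$ nodes, and weights $\pi(x,y)\ge0$ for $x\in A_{t-1}$, $y\in A_t$. Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the total weights entering and leaving $x$, and let $B=\sum_x|\mathrm{out}(x)-\mathrm{in}(x)|$. For a real labelling $v$ of the nodes, put
$$\delta_v(x)=\sum_y\pi(x,y)(v(y)-v(x)),\qquad D(v)=\sum_x|\delta_v(x)|,\qquad V(v)=\sum_{x,y}\pi(x,y)|v(y)-v(x)|.$$
Write $\ell=\ln(1+T)\ge1$ and $\Lambda_K=(128\ell)^{K-1}$.

**Claim.** *If $v$ takes values in an interval of length $H$, then $V(v)\le\Lambda_K(D(v)+HB)$.*

To deduce the lemma, let layer $t$ consist of the values of $X_t$, and let $\pi$ be the joint law of consecutive values. Then $H=B=2$ and $V(v)=V(X)$, while $D(v)\le D(X)$ by Jensen's inequality.

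We use two elementary facts. First, the total weight $M_t$ between layers $t-1$ and $t$ equals the sum of $\mathrm{out}-\mathrm{in}$ over the layers before $t$. Hence
$$\sum_x\mathrm{out}(x)=\sum_tM_t\le TB.\tag{7}$$
Second, $\sum_x\delta_v(x)=\sum_xv(x)(\mathrm{in}(x)-\mathrm{out}(x))$. So if $|v|\le H$ and $\delta_v\ge-r$ for a function $r\ge0$, then
$$\Big|\sum_x\delta_v(x)\Big|\le HB,\qquad D(v)\le HB+2\sum_xr(x).\tag{8}$$

We induct on $K$. For $K=1$, each node has at most one outgoing edge, so $V(v)=D(v)$. Let $K\ge2$. Rescale so that $v\in[0,1]$, and put $\mathcal E=D(v)+B$.

**Step (i): centering.** In each nonempty layer, choose $\mu_t$ between the smallest and largest label so that $\sum_{x\in A_t}\mathrm{out}(x)(v(x)-\mu_t)=0$. Set $\mu_t=0$ for empty layers. Then
$$\sum_{x\in A_{t-1}}\delta_v(x)=M_t(\mu_t-\mu_{t-1})+\sum_{y\in A_t}(\mathrm{in}(y)-\mathrm{out}(y))(v(y)-\mu_t).$$
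Viewing $\mu$ as a labelling, we get $V(\mu)=\sum_tM_t|\mu_t-\mu_{t-1}|\le\mathcal E$. It follows that $D(v-\mu)\le2\mathcal E$.

Let $a$ be either the positive or the negative part of $v-\mu$. Then $0\le a\le1$, and $a$ is positive on at most $K-1$ nodes of each layer. Convexity gives $\delta_a\ge-|\delta_{v-\mu}|$, so (8) gives $D(a)\le5\mathcal E$.

**Step (ii): a narrower flow.** Keep only the nodes with $a>0$, and reweight the edges between them by $\tilde\pi(x,y)=\pi(x,y)a(y)$, as in Doob's $h$-transform. This flow has width $K-1$. We mark its quantities with a tilde. At a retained node,
$$\widetilde{\mathrm{out}}(x)=a(x)\,\mathrm{out}(x)+\delta_a(x),\qquad\widetilde{\mathrm{in}}(x)=a(x)\,\mathrm{in}(x)-\sum_{w:\,a(w)=0}\pi(w,x)a(x).$$
Summed over $x$, the last sum equals $\sum_{w:a(w)=0}\delta_a(w)$. Hence $\tilde B\le B+D(a)\le6\mathcal E$.

**Step (iii): logarithmic labels.** Put $\tilde v=\ln(1+Ta)\in[0,\ell]$. The inequality $\ln r\ge1-1/r$ gives, for all nodes $x,y$,
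$$a(y)(\tilde v(y)-\tilde v(x))\ge a(y)-a(x)-\frac{a(y)-a(x)}{1+Ta(y)}\ge a(y)-a(x)-\frac1T.\tag{9}$$
Thus $\tilde\delta_{\tilde v}(x)\ge-|\delta_a(x)|-\mathrm{out}(x)/T$ at retained nodes. By (7) and (8),
$$\tilde D(\tilde v)\le\ell\tilde B+2(D(a)+B)\le18\ell\mathcal E .$$
The induction hypothesis gives $\tilde V(\tilde v)\le24\ell\Lambda_{K-1}\mathcal E$.

**Step (iv): returning to $v$.** Let $U=\sum_{x,y}\pi(x,y)(a(y)-a(x))_+$. Edges leaving discarded nodes contribute at most $D(a)$. By (9) and (7), the other edges contribute at most $\tilde V(\tilde v)+B$. Using (8),
$$V(a)=2U-\sum_x\delta_a(x)\le2\tilde V(\tilde v)+13\mathcal E\le61\ell\Lambda_{K-1}\mathcal E .$$
Adding the two choices of $a$ and $V(\mu)$ gives $V(v)\le123\ell\Lambda_{K-1}\mathcal E\le\Lambda_K\mathcal E$. ∎

### A.5 Proof of Lemma 2

Write $W_t=r_t\zeta_t$ with $r_t=|W_t|$ and $|\zeta_t|=1$, taking $\zeta_t=1$ if $W_t=0$. Put $\Psi_t=r_t\zeta_t^n/n$. Both $r_t$ and $\Psi_t$ are functions of $W_t^n$, so each takes at most $K$ values.

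Choose $\phi_t\in(-\pi,\pi]$ with $\zeta_t=\zeta_{t-1}e^{\mathrm i\phi_t}$, and define real numbers $p_t,q_t,b_t$ by
$$p_t+\mathrm iq_t=\bar\zeta_{t-1}(W_t-W_{t-1}),\qquad b_t=r_t(1-\cos\phi_t)\ge2r_t\phi_t^2/\pi^2 .$$
Direct substitution gives
$$r_t-r_{t-1}=p_t+b_t,\qquad\Psi_t-\Psi_{t-1}=\zeta_{t-1}^n\big(p_t/n+\mathrm iq_t+e_t\big),\tag{10}$$
where $e_t=r_t(e^{\mathrm in\phi_t}-\cos\phi_t-\mathrm in\sin\phi_t)/n$. Taylor's theorem bounds this remainder:
$$|e_t|\le\frac{r_t}n\Big(\frac{n^2\phi_t^2}2+\frac{\phi_t^2}2+\frac{n|\phi_t|^3}6\Big)\le8nb_t .$$

Let $\mathcal E=1+D(W)$. Since $\zeta_{t-1}$ is $\mathcal F_{t-1}$-measurable, the conditional means of $p_t+\mathrm iq_t$ and of $W_t-W_{t-1}$ have the same modulus. Summing expectations in the first identity of (10) gives $\sum_t\mathbb Eb_t\le\mathcal E$. The two identities then give $D(r)\le2\mathcal E$ and $D(\Psi)\le9n\mathcal E$.

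Applying Lemma 1 to $r$, $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ yields $V(r)\le6\Lambda\mathcal E$ and $V(\Psi)\le26n\Lambda\mathcal E$. Finally, (10) implies
$$|W_t-W_{t-1}|\le|p_t|+|q_t|\le|r_t-r_{t-1}|+|\Psi_t-\Psi_{t-1}|+9nb_t .$$
Summing expectations gives $V(W)\le41n\Lambda\mathcal E$. ∎

### A.6 Proof of Lemma 3

**Length.** By induction and the minimality of $N_j$, we have $2^{-k-1}\le a_j(0)\le1/2$ for every $j$. Hence $N_j\le k2^{k+1}\le4^k$, and
$$N/\alpha\le4^{k(K-1)}2^{k+1}\le4^{kK}\le\sqrt T .$$

**Sensitivity.** Let $s_j=a_j'(0)/a_j(0)$, so that $s_1=1$. Differentiating (1) and using $x/(1-x)\ge-\ln(1-x)$,
$$\frac{s_{j+1}}{s_j}=\frac{N_ja_j(0)}{1-a_j(0)}\ge-\ln a_{j+1}(0)\ge k\ln2\ge\max\Big\{1,\frac{\ln T}{8K}\Big\}.$$
Thus $s=s_K\ge\max\{1,\lambda\}$.

**Shape.** Each $a_j$ increases from $0$ to $1$ on $[-1,1]$, so it is a distribution function. We use the standard fact that a log-concave density on an interval has log-concave distribution and survival functions (Bagnoli & Bergstrom, 2005). The density $a_1'$ is constant, and
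$$a_{j+1}'(b)=N_j(1-a_j(-b))^{N_j-1}a_j'(-b).$$
By induction every $a_j'$ is log-concave, and hence so is $a_K$. The tangent to $\ln a_K$ at $0$ gives $a_K(b)\le\alpha e^{sb}$ for all $b\in[-1,1]$. Monotonicity gives $a_K(b)\ge\alpha$ for $b\ge0$. ∎
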